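\documentclass[reqno]{amsart}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\para}[1]{\par\medskip\noindent\textbf{#1.}\ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A short proof for learning with quantized payoffs]
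{A Short Proof of Convergence for Learning in Games with Quantized Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of a theorem of Lotidis, Mertikopoulos and Bambos on
``follow the regularized leader'' (FTRL) with rounded, noisy payoffs. The theorem says
that, under fine enough rounding, a strict Nash equilibrium is (\emph{i})~stable and
(\emph{ii})~attracting with high probability, and (\emph{iii})~approached at a rate set
by the regularizer. We read all three claims off one inequality, which holds whether or
not play is near equilibrium. The only result we import is Kolmogorov's maximal
inequality, used once. The argument also raises the admissible quantization error from a
third of the equilibrium's payoff gap to the whole gap, which is best possible.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

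A device that learns from digital measurements sees its rewards only to finite precision.
Noise can be averaged away by repeating a measurement, but a rounding error may point in
the same direction every time. To study the effect of such errors on interacting learners,
Lotidis, Mertikopoulos and Bambos \cite{LMB22} considered the following loop:
\begin{enumerate}
\item The players of a finite game draw actions from their current mixed strategies.
\item Each is told their own payoff, after noise has been added and the sum rounded.
\item Each feeds this number to a ``follow the regularized leader'' (FTRL) rule
\cite{SSS06} to obtain a new mixed strategy.
\end{enumerate}
Let $\ell$ be the quantization error, and let $d^*$ be the smallest loss caused by a
unilateral deviation from a given strict Nash equilibrium. Their main result
\cite[Theorem~1]{LMB22} is that the equilibrium is stochastically asymptotically stable
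if $\ell<d^*/3$, with an explicit rate along the trajectories that converge to it. We
take up two questions about this result:
\begin{enumerate}
\item How little machinery is needed to prove it?
\item Does the factor $3$ come from the problem or from the proof?
\end{enumerate}

\para{Related work}
For exponential weights with unbiased observations of payoff vectors, Cohen, H\'eliou and
Mertikopoulos \cite{CHM16} proved local convergence to strict equilibria by tracking score
differences, bounding the noise with a maximal inequality, and arguing by induction.
Giannou, Vlatakis-Gkaragkounis and Mertikopoulos treated general regularizers and bandit
feedback, obtaining stability in \cite{GVM21} and rates in \cite{GVM21b}; the rate
function goes back to the continuous-time analysis of \cite{MS16}. Later work covers sets
closed under better replies \cite{BM23} and continuous games \cite{LMBB25}. In these
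papers the bias of the feedback is absent or vanishing, which excludes rounding.

The only earlier proof of the quantized theorem that we know of is the original one. It
combines two lemmas on normal cones, a result of \cite{GVM21} on score-dominant sets, and
a three-term decomposition of the payoff estimate supported by two further claims.
Stability then takes two applications of Doob's inequality. The rate takes a second
argument, which restarts the recursion at a random time and invokes the strong law for
martingales and the submartingale convergence theorem. The almost sure rate in
\cite[Theorem~6]{CHM16} also rests on a restart and the strong law.

\para{Our contributions}
Those arguments estimate the drift of the scores only inside a neighborhood of the
equilibrium, so they must begin again for a trajectory that enters it late. We bound the
drift everywhere, at the price of a term proportional to the probability of deviating.
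We then collect the entire effect of noise and exploration, over all time, in one random
constant. This gives inequality \eqref{eq:master} below. Stability and attraction follow
from it by a one-line induction, and the rate follows because weighted averages of a null
sequence tend to zero. No cones, restarts or martingale limit theorems are needed.

The proof pays for rounding once instead of three times, so it works for every
$\ell<d^*$, and this threshold is optimal (Example~\ref{ex:sharp}). Exchanging
Kolmogorov's inequality for its weighted form extends it to constant step-sizes
(Corollary~\ref{cor:steps}). We spell out two conventions, on initialization and on
noise, that the proof in \cite{LMB22} also relies on. Remarks~\ref{rem:init}
and~\ref{rem:noise} show that the statement is false without them.

The separate tools are not ours. Score differences and the induction come from
\cite{CHM16}, the use of the rate function in Lemma~\ref{lem:choice} follows
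\cite{MS16,GVM21b,LMB22}, and the union bound behind \eqref{eq:drift} appears, for the
replicator dynamics, in \cite[Proposition~6.2]{Hir26}. What we add is the reduction of
the whole theorem to a single global inequality.

\section{Background and motivation}
\label{sec:background}

\subsection{Games in normal form}
There are $N$ players. Player $i$ has a finite action set $\cA_i$, a simplex
$\cX_i=\Delta(\cA_i)$ of mixed strategies, and a payoff function
$u_i\colon\prod_j\cA_j\to[-\bar u,\bar u]$, extended multilinearly to
$\cX=\prod_j\cX_j$. We write $v_{i\alpha}(x)=u_i(\alpha;x_{-i})$ for the payoff of
$\alpha\in\cA_i$ against $x\in\cX$.

Fix a pure profile $x^*=(\alpha_1^*,\dots,\alpha_N^*)$ and let
$\cD=\{(i,\alpha):\alpha\in\cA_i\setminus\{\alpha_i^*\}\}$ be its set of
\emph{deviations}, assumed nonempty. The profile is a \emph{strict Nash equilibrium} when
\begin{equation}
d^*=\min_{(i,\alpha)\in\cD}\,\bigl[v_{i\alpha_i^*}(x^*)-v_{i\alpha}(x^*)\bigr]
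\end{equation}
is positive. Since $\|x_i-x_i^*\|_1=2\sum_{\alpha\ne\alpha_i^*}x_{i\alpha}$, we can
measure distance to $x^*$ by the total mass on deviations,
\begin{equation}
r(x)=\sum_{(i,\alpha)\in\cD}x_{i\alpha}=\tfrac12\|x-x^*\|_1 .
\end{equation}

\subsection{Quantization: definitions and impact on learning}
A \emph{quantizer with error $\ell$} is a measurable map $\cR\colon\R\to\R$ such that
\begin{equation}
\label{eq:round}
|\cR(z)-z|\le\ell/2\qquad\text{for all }z\in\R .
\end{equation}
The quantizers of \cite{LMB22} also take values in $\ell\mathbb{Z}$, which we will not
need. By \eqref{eq:round}, rounding shrinks the difference of two payoffs by at most
$\ell$. The following variant of \cite[Example~1]{LMB22} shows that this loss can occur
in full.

\begin{example}[No threshold above $d^*$ is possible]
\label{ex:sharp}
Two players each choose one of two actions. Both receive $d/2>0$ if the choices agree and
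$-d/2$ otherwise, so each agreement is a strict equilibrium with $d^*=d$. Take any
$\ell\ge d$, and round to the nearest multiple of $\ell$, breaking ties toward zero.
Without noise, every observation equals $0$. Exponential weights then stays forever at
its fully mixed initial state, and neither equilibrium is attracting.
\end{example}

\section{The learning model}
\label{sec:model}

The scheme studied in \cite{LMB22}, called \emph{follow the quantized leader}, is
\begin{equation}
\label{eq:FTQL}
\tag{FTQL}
X_{i,n}=Q_i(Y_{i,n}),\qquad Y_{i,n+1}=Y_{i,n}+\gamma_nV_{i,n},\qquad n=1,2,\dots
\end{equation}
Here $Y_{i,n}\in\R^{\cA_i}$ is a vector of scores, $Y_1$ is given, and $\gamma_n>0$ is a
deterministic step-size. We put $\tau_n=\sum_{k=1}^n\gamma_k$ and $\tau_0=0$. It remains
to specify the estimates $V_{i,n}$ and the choice maps $Q_i$.

\subsection{The feedback process}
Let $\cF_n$ be the history before the actions of stage $n$ are drawn; it determines
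$Y_1,\dots,Y_n$. Given $\cF_n$, the players draw actions $\hat\alpha_{i,n}$
independently, with probabilities
$\hat X_{i\alpha,n}=(1-\eps_n)X_{i\alpha,n}+\eps_n/|\cA_i|$, where $\eps_n\in(0,1]$ is a
deterministic exploration parameter. Player $i$ sees
$\hat u_{i,n}=\cR(u_i(\hat\alpha_n)+\xi_{i,n})$ and forms the importance-weighted
estimate
\begin{equation}
\label{eq:IWE}
\tag{IWE}
V_{i\alpha,n}=\frac{\mathbf{1}\{\hat\alpha_{i,n}=\alpha\}}{\hat X_{i\alpha,n}}\,
\hat u_{i,n}.
\end{equation}
The noise is centered, whichever action the player has drawn, and has bounded variance:
\begin{equation}
\label{eq:noise}
\ex[\xi_{i,n}\mid\cF_n,\hat\alpha_{i,n}]=0,\qquad
\ex[\xi_{i,n}^2\mid\cF_n]\le\sigma^2 .
\end{equation}
Now $\ex[V_{i\alpha,n}\mid\cF_n]$ is the mean of $\hat u_{i,n}$ given $\cF_n$ and
$\hat\alpha_{i,n}=\alpha$. Before rounding, that mean is $v_{i\alpha}(\hat X_n)$. Hence,
by \eqref{eq:round},
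\begin{equation}
\label{eq:bias}
\bigl|\ex[V_{i\alpha,n}\mid\cF_n]-v_{i\alpha}(\hat X_n)\bigr|\le\ell/2 .
\end{equation}

\subsection{The players' choice maps}
Scores are turned into strategies by
\begin{equation}
\label{eq:choice}
Q_i(y)=\operatorname*{arg\,max}_{x\in\cX_i}\
\sum_{\alpha\in\cA_i}\bigl[y_\alpha x_\alpha-\theta_i(x_\alpha)\bigr].
\end{equation}
The \emph{kernel} $\theta_i$ is continuous on $[0,1]$ and twice differentiable on
$(0,1]$, with $\inf\theta_i''>0$. Its right derivative at $0$ is
$\theta_i'(0)=\lim_{z\downarrow0}\theta_i'(z)\in[-\infty,\infty)$, and it is called
\emph{steep} if $\theta_i'(0)=-\infty$. The entropic kernel $z\log z$, which gives
exponential weights, is steep; the Euclidean kernel $z^2/2$ is not.

The \emph{rate function} $\phi_i\colon\R\to[0,1]$ is the inverse of $\theta_i'$,
extended by $0$ below $\theta_i'(0)$ and by $1$ above $\theta_i'(1)$. It is continuous
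and nondecreasing, and it tends to $0$ at $-\infty$.

\section{Analysis and results}
\label{sec:results}

For $(i,\alpha)\in\cD$, write
\[
Z_{i\alpha,n}=Y_{i\alpha,n}-Y_{i\alpha_i^*,n},\qquad\text{and let}\qquad r_n=r(X_n).
\]
The algorithm is initialized through its scores. As in the proof of
\cite[Theorem~1]{LMB22}, starting close to $x^*$ means starting in a
\emph{score-dominant set}
\[
\cW(M)=\{y: y_{i\alpha}-y_{i\alpha_i^*}<-M\text{ for all }(i,\alpha)\in\cD\}.
\]

\begin{definition}
\label{def:stable}
The profile $x^*$ is \emph{stochastically asymptotically stable} if, given $\delta>0$ and
a neighborhood $\cU$ of $x^*$, there is an $M$ such that
\begin{equation}
\label{eq:stable}
\prob(X_n\in\cU\text{ for all }n,\text{ and }X_n\to x^*)\ge1-\delta
\end{equation}
whenever $Y_1\in\cW(M)$.
\end{definition}

The two events in \eqref{eq:stable} express stability and attraction. The definition in
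\cite{LMB22} words the initial condition as $X_1\in\cU_1$, for a neighborhood $\cU_1$ of
$x^*$. We prove that form too for steep kernels, and we settle the non-steep case in
Remark~\ref{rem:init}.

Our one external tool is Kolmogorov's maximal inequality \cite[Chapter~2]{HH80}: for
square-integrable martingale differences $\Delta_n$ and $t>0$,
\begin{equation}
\label{eq:kolmogorov}
\prob\Bigl(\sup_n\Bigl|\sum_{k\le n}\Delta_k\Bigr|>t\Bigr)
\le\frac{1}{t^2}\sum_{n}\ex[\Delta_n^2].
\end{equation}
The plan is to bound the strategies by the scores, then the scores by the past
strategies, and to combine the two bounds.

\begin{lemma}
\label{lem:choice}
Let $x=Q_i(y)$, and let $\alpha,\beta\in\cA_i$ be distinct. If $x_\alpha>0$, then
\begin{equation}
\label{eq:foc}
\theta_i'(x_\alpha)\le\theta_i'(x_\beta)+y_\alpha-y_\beta .
\end{equation}
In all cases, $x_\alpha\le\phi_i(\theta_i'(1)+y_\alpha-y_\beta)$.
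\end{lemma}

\begin{proof}
Moving mass $t\in(0,x_\alpha)$ from $\alpha$ to $\beta$ cannot increase the objective in
\eqref{eq:choice}. Dividing by $t$ and letting $t\downarrow0$ gives \eqref{eq:foc}. For
the last claim, which is trivial if $x_\alpha=0$, bound $\theta_i'(x_\beta)$ by
$\theta_i'(1)$ and apply $\phi_i$.
\end{proof}

The second lemma contains all the probability in the proof. It assumes nothing about the
location of the trajectory.

\begin{lemma}
\label{lem:scores}
Let $x^*$ be a strict equilibrium, and put $c=d^*-\ell$ and $L=d^*+2\bar u$. Suppose that
$\sum_n\gamma_n\eps_n$ and $\sum_n\gamma_n^2/\eps_n^2$ are finite. Then there is a random
variable $K$ such that, almost surely,
\begin{equation}
\label{eq:scores}
Z_{i\alpha,n}\le Z_{i\alpha,1}+K-\sum_{k<n}\gamma_k(c-Lr_k)
\qquad\text{for all }n\ge1,\ (i,\alpha)\in\cD .
\end{equation}
For each $\delta>0$ there is a constant $b$, independent of $Y_1$, with
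$\prob(K>b)\le\delta$. In particular, $K$ is almost surely finite.
\end{lemma}

\begin{proof}
Fix $(i,\alpha)\in\cD$ and let $W_n=V_{i\alpha,n}-V_{i\alpha_i^*,n}$, so that
$Z_{i\alpha,n+1}=Z_{i\alpha,n}+\gamma_nW_n$. Switching from $\alpha_i^*$ to $\alpha$
gains player $i$ at most $-d^*$ if no opponent deviates, and at most $2\bar u$ otherwise.
Under $\hat X_n$, some opponent deviates with probability at most
$r(\hat X_n)\le r_n+N\eps_n$. So \eqref{eq:bias} gives
\begin{equation}
\label{eq:drift}
\ex[W_n\mid\cF_n]\le\ell+v_{i\alpha}(\hat X_n)-v_{i\alpha_i^*}(\hat X_n)
\le-c+Lr_n+LN\eps_n .
\end{equation}
Let $S_{i\alpha,n}=\sum_{k<n}\gamma_k(W_k-\ex[W_k\mid\cF_k])$. Summing \eqref{eq:drift}
with weights $\gamma_k$ proves \eqref{eq:scores} with
\[
K=LN\sum_{k}\gamma_k\eps_k+\max_{(i,\alpha)\in\cD}\,\sup_nS_{i\alpha,n}.
\]
At most one entry of $V_{i,n}$ is nonzero, so $|W_n|\le|\cA_i|\,|\hat u_{i,n}|/\eps_n$.
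Thus $\ex[W_n^2]\le G^2/\eps_n^2$, where $G=(\bar u+\sigma+\ell/2)\max_j|\cA_j|$, and
conditional centering does not increase this second moment. By \eqref{eq:kolmogorov} and
a union bound over $\cD$, we may take
\begin{equation}
\label{eq:b}
b=LN\sum_k\gamma_k\eps_k
+G\Bigl(\frac{|\cD|}{\delta}\sum_k\frac{\gamma_k^2}{\eps_k^2}\Bigr)^{1/2}.
\end{equation}
None of these quantities depends on $Y_1$.
\end{proof}

We come to the main result. Theorem~1 of \cite{LMB22} is the case $\ell<d^*/3$, with a
rate constant in $(0,d^*-3\ell)$. Since $\phi_i$ is nondecreasing, \eqref{eq:rate}
implies the bound for each such constant.

\begin{theorem}
\label{thm:main}
Let $x^*$ be a strict Nash equilibrium, let $\ell<d^*$, and put $c=d^*-\ell$. Suppose
that the parameters of \eqref{eq:FTQL} satisfy
\begin{equation}
\label{eq:params}
\sum_{n}\gamma_n=\infty,\qquad
\sum_{n}\gamma_n\eps_n<\infty,\qquad
\sum_{n}\frac{\gamma_n^2}{\eps_n^2}<\infty .
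\end{equation}
Then:
\begin{enumerate}
\item[(a)] $x^*$ is stochastically asymptotically stable. If the kernels are steep,
\eqref{eq:stable} holds whenever $X_1$ lies in a suitable neighborhood $\cU_1$ of $x^*$.
\item[(b)] For every $Y_1$, almost every trajectory that converges to $x^*$ satisfies
\begin{equation}
\label{eq:rate}
\|X_{i,n}-x_i^*\|_1\le2\sum_{\alpha\ne\alpha_i^*}\phi_i\bigl(-c\tau_n+o(\tau_n)\bigr)
\qquad\text{for all }i .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:choice} and~\ref{lem:scores}, almost surely, for all $n$ and all
$(i,\alpha)\in\cD$,
\begin{equation}
\label{eq:master}
\tag{$\star$}
X_{i\alpha,n}\le
\phi_i\Bigl(\theta_i'(1)+Z_{i\alpha,1}+K-\sum_{k<n}\gamma_k(c-Lr_k)\Bigr).
\end{equation}

\para{Stochastic stability}
Given $\delta$ and $\cU$, take $b$ from Lemma~\ref{lem:scores}, and choose
$\rho\in(0,c/L)$ with $\{x:r(x)\le\rho\}\subseteq\cU$. Let
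\[
\Phi(t)=\sum_{(i,\alpha)\in\cD}\phi_i(\theta_i'(1)+Z_{i\alpha,1}+t).
\]
If $M$ is large enough, then $\Phi(b)\le\rho$ for every $Y_1\in\cW(M)$. Work on the event
$\{K\le b\}$, which has probability at least $1-\delta$. If $r_k\le\rho$ for all $k<n$,
which is vacuous for $n=1$, then summing \eqref{eq:master} over $\cD$ gives
\begin{equation}
\label{eq:induction}
r_n\le\Phi\bigl(b-(c-L\rho)\tau_{n-1}\bigr)\le\rho .
\end{equation}
By induction, \eqref{eq:induction} holds for all $n$, so $X_n$ never leaves $\cU$.

\para{Stochastic asymptotic stability}
The middle term of \eqref{eq:induction} tends to $0$, so $X_n\to x^*$ on the same event.
This proves \eqref{eq:stable}. Moreover, if $r_1<1$, then \eqref{eq:foc} for the pair
$(\alpha_i^*,\alpha)$ gives
\begin{equation}
\label{eq:init}
Z_{i\alpha,1}\le\theta_i'(r_1)-\theta_i'(1-r_1).
\end{equation}
For steep kernels the right side tends to $-\infty$ as $r_1\to0$, so $Y_1\in\cW(M)$ as
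soon as $X_1$ is close enough to $x^*$.

\para{Rates of convergence}
If $X_n\to x^*$, then $r_k\to0$, and hence $\sum_{k<n}\gamma_kr_k=o(\tau_n)$. Also
$K<\infty$ almost surely, and $\tau_n-\tau_{n-1}\le\gamma_n/\eps_n\to0$. The argument of
$\phi_i$ in \eqref{eq:master} is therefore $-c\tau_n+o(\tau_n)$. Summing over
$\alpha\ne\alpha_i^*$ gives \eqref{eq:rate}.
\end{proof}

The proof is complete, and nothing below is needed for it. The factor $3$ in
\cite{LMB22} arises from adding and subtracting the rounded payoff of an auxiliary action
profile drawn from $X_n$, and then bounding three rounding errors separately. In
\eqref{eq:drift} only the observed payoff is rounded.

Our first corollary specializes the rate to the two standard kernels. For exponential
weights, a second use of \eqref{eq:master} removes the $o(\tau_n)$ term.

\begin{corollary}
\label{cor:kernels}
Under the assumptions of Theorem~\ref{thm:main}, almost surely on $\{X_n\to x^*\}$:
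\begin{enumerate}
\item If all kernels are entropic, then $\|X_n-x^*\|_1=O(e^{-(d^*-\ell)\tau_n})$.
\item If $\theta_i$ is not steep, for instance Euclidean, then $X_{i,n}=x_i^*$ for all
large $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) Here $\phi_i(y)\le e^{y-1}$, so \eqref{eq:rate} gives $r_n\le e^{-c\tau_n/2}$ for
large $n$. Since $\sum_n\gamma_ne^{-c\tau_n/2}\le\int_0^\infty e^{-ct/2}\,dt$, the series
$\sum_n\gamma_nr_n$ converges. The argument of $\phi_i$ in \eqref{eq:master} is then
$-c\tau_n+O(1)$.

(2) Here $\phi_i$ vanishes on the half-line $(-\infty,\theta_i'(0)]$, so the right side
of \eqref{eq:rate} is eventually zero.
\end{proof}

For $\gamma_n\propto n^{-p}$ and $\eps_n\propto n^{-q}$, condition \eqref{eq:params}
forces $p>3/4$. A remark in \cite{LMB22} states, without proof, that every $p\in[0,1]$
can be used if the noise is bounded or sub-Gaussian. In fact bounded variance is enough.

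\begin{corollary}
\label{cor:steps}
The conclusions of Theorem~\ref{thm:main} hold with any $c\in(0,d^*-\ell)$ if
\eqref{eq:params} is weakened to
\begin{equation}
\label{eq:weak}
\tau_n\to\infty,\qquad
\sum_{k\le n}\gamma_k\eps_k=o(\tau_n),\qquad
\sum_n\frac{\gamma_n^2}{\eps_n^2\tau_n^2}<\infty .
\end{equation}
This covers all $p\in[0,1]$ and $q\in(0,1/2)$.
\end{corollary}

\begin{proof}
We use the H\'ajek--R\'enyi--Chow form of \eqref{eq:kolmogorov} \cite{Cho60}: for
constants $0<a_1\le a_2\le\cdots$, the probability that
$|\sum_{k\le n}\Delta_k|>a_n$ for some $n$ is at most $\sum_n\ex[\Delta_n^2]/a_n^2$.

Let $\eta=(d^*-\ell-c)/2$. By \eqref{eq:weak}, the constant
$B=\sup_{n\ge0}(LN\sum_{k\le n}\gamma_k\eps_k-\eta\tau_n)$ is finite. The right side of
\eqref{eq:drift} now reads $-c-2\eta+Lr_n+LN\eps_n$, so \eqref{eq:scores} holds with
\[
K=B+\max_{(i,\alpha)\in\cD}\,\sup_n\,(S_{i\alpha,n}-\eta\tau_{n-1}).
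\]
Taking $a_n=t+\eta\tau_n$ with $t>0$, we get
\[
\prob(K>B+t)\le|\cD|\,G^2\sum_n\frac{\gamma_n^2}{\eps_n^2(t+\eta\tau_n)^2}.
\]
This bound does not depend on $Y_1$, and it tends to $0$ as $t\to\infty$ by dominated
convergence. So the conclusion of Lemma~\ref{lem:scores} holds. Since \eqref{eq:weak}
also gives $\tau_n-\tau_{n-1}=o(\tau_n)$, the proof of Theorem~\ref{thm:main} applies.
For the last claim, note that $\eps_n\to0$ and that $\gamma_n/\tau_n\le1/n$ when
$\gamma_n$ is nonincreasing.
\end{proof}

We finish with the two conventions mentioned in the introduction. Both remarks use a
one-player game with actions $\alpha^*,\alpha$ and payoffs $-2,-6$, rounding to the
nearest integer, $\gamma_n=1/n$ and $\eps_n=n^{-1/4}$. Then \eqref{eq:params} holds and
$\ell=1<4/3=d^*/3$.

\begin{remark}[Initialization with non-steep kernels]
\label{rem:init}
With fixed step-sizes, $Y_1\in\cW(M)$ cannot in general be replaced by $X_1\in\cU_1$.
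Take the Euclidean kernel and no noise, so that $X_{\alpha,n}$ is $(1+Z_{\alpha,n})/2$
clipped to $[0,1]$. Every $X_1\ne x^*$ has $Z_{\alpha,1}>-1$. With probability $1/2$ the
player draws $\alpha^*$, which gives $Z_{\alpha,2}=Z_{\alpha,1}+4$ and
$X_{\alpha,2}=1$. So no neighborhood $\cU_1$ works.

The replacement does become valid, for all kernels, once the step-sizes are multiplied by
a small enough constant depending on $\delta$ and $\cU$. Indeed, the proof of
\eqref{eq:stable} uses the initial condition only through $\Phi(b)\le\rho$. By
\eqref{eq:init},
\[
\Phi(b)\le\sum_{(i,\alpha)\in\cD}
\phi_i\bigl(\theta_i'(r_1)+\theta_i'(1)-\theta_i'(1-r_1)+b\bigr).
\]
The right side tends to $0$ as $(r_1,b)\to(0,0)$, and by \eqref{eq:b} the constant $b$
scales linearly with the step-sizes.
\end{remark}

\begin{remark}[Centering of the noise]
\label{rem:noise}
The centering condition displayed in \cite{LMB22} is $\ex[\xi_{i,n}\mid\cF_n]=0$. The
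proof there also uses the identity
\[
\ex[V_{i\alpha,n}\mid\cF_n]
=\ex[\cR(u_i(\alpha;\hat\alpha_{-i,n})+\xi_{i,n})\mid\cF_n].
\]
These two facts imply \eqref{eq:bias}, which is the only consequence of centering that we
use. Our proof therefore applies whenever theirs does.

The condition $\ex[\xi_{i,n}\mid\cF_n]=0$ is not enough by itself. The bounded noise
$\xi_n=6(\mathbf{1}\{\hat\alpha_n=\alpha\}-\hat X_{\alpha,n})$ satisfies it, but gives
$\ex[W_n\mid\cF_n]\ge6-d^*-\ell=1$. The martingale $S_{\alpha,n}$ is still almost surely
bounded, by \eqref{eq:kolmogorov}. Hence $Z_{\alpha,n}\to+\infty$, and
Lemma~\ref{lem:choice} shows that play converges to the inferior action from every
initial score.
\end{remark}

\section{Concluding remarks}
\label{sec:conclusion}

Inequality \eqref{eq:master} separates the three effects at work in \eqref{eq:FTQL}.
Rounding lowers the guaranteed drift from $d^*$ to $d^*-\ell$. Deviations by the other
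players lower it by at most $Lr_n$, which vanishes at equilibrium. Noise and exploration
together cost no more than a finite random shift of the initial scores. The quantizer
enters only through the bound \eqref{eq:round}, so the same proof covers any corruption
of the observed payoffs of size at most $\ell/2$, including one chosen by an adversary
who has seen the current actions and noise.

\begin{thebibliography}{99}

\bibitem{LMB22}
K.~Lotidis, P.~Mertikopoulos, and N.~Bambos,
``Learning in games with quantized payoff observations,''
arXiv:2209.04926, 2022.

\bibitem{SSS06}
S.~Shalev-Shwartz and Y.~Singer,
``Convex repeated games and Fenchel duality,''
in \emph{Advances in Neural Information Processing Systems}, 2006.

\bibitem{CHM16}
J.~Cohen, A.~H\'eliou, and P.~Mertikopoulos,
``Exponentially fast convergence to (strict) equilibrium via hedging,''
arXiv:1607.08863, 2016.

\bibitem{GVM21}
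A.~Giannou, E.~V. Vlatakis-Gkaragkounis, and P.~Mertikopoulos,
``Survival of the strictest: Stable and unstable equilibria under regularized learning
with partial information,''
in \emph{Conference on Learning Theory}, 2021. arXiv:2101.04667.

\bibitem{GVM21b}
A.~Giannou, E.~V. Vlatakis-Gkaragkounis, and P.~Mertikopoulos,
``The convergence rate of regularized learning in games: From bandits and uncertainty to
optimism and beyond,''
in \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem{MS16}
P.~Mertikopoulos and W.~H. Sandholm,
``Learning in games via reinforcement and regularization,''
\emph{Mathematics of Operations Research}, vol.~41, no.~4, pp.~1297--1324, 2016.

\bibitem{BM23}
V.~Boone and P.~Mertikopoulos,
``The equivalence of dynamic and strategic stability under regularized learning in
games,''
in \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2311.02407.

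\bibitem{LMBB25}
K.~Lotidis, P.~Mertikopoulos, N.~Bambos, and J.~Blanchet,
``Robust equilibria in continuous games: From strategic to dynamic robustness,''
arXiv:2512.08138, 2025.

\bibitem{Hir26}
D.~Hirota,
``Payoff-based certificates for convergence to pure Nash equilibria under replicator
dynamics,''
arXiv:2611.20407, 2026.

\bibitem{HH80}
P.~Hall and C.~C. Heyde,
\emph{Martingale Limit Theory and Its Application}.
Academic Press, 1980.

\bibitem{Cho60}
Y.~S. Chow,
``A martingale inequality and the law of large numbers,''
\emph{Proceedings of the American Mathematical Society}, vol.~11, pp.~107--111, 1960.

\end{thebibliography}

\end{document}
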